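# Exact Federated Learning via Deliberately Non-IID Grouping

Claude

*Autonomous unpublished manuscript*

## Abstract

Group federated learning averages models often within groups of nodes and rarely across groups, and its accepted design principle is to make each group as IID as possible. We ask whether IID groups really are the most accurate ones. With two or more local steps, IID groups retain an error floor, whereas the drift between suitably *non-IID* groups can cancel the drift within them. For smooth strongly convex losses, we give a semidefinite criterion under which one fixed fractional grouping makes the unmodified algorithm converge linearly to the **exact** minimizer at a constant step size. With $n$ nodes and $d$ parameters, almost every instance meets the criterion if and only if $n\ge d+2$, and Gaussian instances have a sharp threshold at $d=n^2/4$. For random least-squares nodes, an ordinary split into two halves attains error $e^{-\Omega(n)}$. We also provide a regrouping algorithm, **FedAvg-DC**, that converges linearly without knowing the minimizer.

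## 1. Introduction

In *federated learning* (McMahan et al., 2017), nodes train on their own data and a server periodically averages their models. *Group federated learning* adds a middle level: each group averages every $\tau_1$ steps, and the server averages every $\tau_1\tau_2$ steps. On non-IID data, two effects move the limit away from the optimum.

- **Local Drift**: Between group aggregations, each node moves toward its own minimizer.
- **Group Drift**: Between global aggregations, each group moves toward its own minimizer.

Lee et al. (2020) made the group membership an optimization variable, with the final loss as one objective. Their bound charges a nonnegative term to each drift, and the dominant term is proportional to the *group-to-global divergence* $\Delta$. They therefore replaced the loss objective by the minimization of $\Delta$. In this view, the best possible outcome is that the group drift vanishes and the local drift remains.

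In this paper, we return to their original objective and ask: **is the loss really minimized by IID groups?** The two drifts are vectors, and they can point in opposite directions. Suppose that two groups have opposite gradients at the optimum and that one has larger curvature. The flatter group travels farther, so the average of the two moves. If the grouping can aim this movement, it can undo the local drift. Our contributions are as follows.

- **Problem Formulation** (Section 3): We ask for a grouping whose limit is the global minimizer, with the updates and the total node weights unchanged.
- **Convergence Analysis** (Section 4.2): We prove an error floor for all nearly IID groupings. Apart from a degenerate case, we then determine exactly when another grouping removes it for large $\tau_2$ and small step size.
- **Sharp Thresholds** (Section 4.3): We show that $d+2$ nodes suffice generically and about $2\sqrt d$ suffice for Gaussian instances. Both numbers are optimal.
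- **Hard Groupings** (Section 4.4): We show that the improvement persists when each node joins only one group.
- **Optimization Algorithm** (Section 5): We select groupings by a communication-aware linear program and prove linear convergence.

## 2. Preliminaries and Related Work

We first fix the algorithm and then review work on grouping and on drift.

### 2.1 Basics of Group Federated Learning

There are $n\ge2$ nodes with equal amounts of data and losses $F_i:\mathbb R^d\to\mathbb R$. Let $F=\frac1n\sum_iF_i$ and $w^*=\arg\min F$.

A *grouping* is a matrix $z\in[0,1]^{n\times K}$ whose rows sum to one. Group $k$ has mass $p_k=\frac1n\sum_iz_{ik}$, node weights $\pi_i^k=z_{ik}/(np_k)$, and loss $F^k=\sum_i\pi^k_iF_i$. Empty groups are dropped.

A grouping is *hard* if its entries are $0$ or $1$, as in Lee et al. (2020). In a fractional grouping, a node runs one copy of the model for each of its groups. Equivalently, node $i$ stands for many identical devices, of which a fraction $z_{ik}$ joins group $k$.

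With step size $\eta$, and with powers denoting composition, one global interval applies the map

$$
\Phi_z=\sum_kp_k\Big(\sum_i\pi_i^kT_i\Big)^{\tau_2},\qquad T_i=(\mathrm{id}-\eta\nabla F_i)^{\tau_1}.\tag{1}
$$

With one group, this is FedAvg with a global aggregation every $\tau_1$ steps.

### 2.2 Related Work on Grouping

Hierarchical averaging was studied by Lin et al. (2020) and Liu et al. (2020). Lee et al. (2020) and Mhaisen et al. (2020) choose groups that resemble the population, and Le Bars et al. (2023) choose neighborhoods in decentralized learning in the same spirit.

Wang et al. (2022a) give sharper bounds and also recommend the smallest group-to-global divergence. Their bound for random grouping is "sandwiched" between the FedAvg bounds for periods $\tau_1$ and $\tau_1\tau_2$. Their bound for a fixed grouping always retains the heterogeneity term of period $\tau_1$. We show that the actual error can fall below this level, down to zero.

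### 2.3 Related Work on Drift

#### 2.3.1 Fixed-Point Analysis

Deterministic FedAvg converges to a biased fixed point (Malinovskiy et al., 2020; Charles & Konečný, 2021). M. Wang (2026) determines its worst-case bias on quadratics. Wang et al. (2022b) observe that the drifts of different nodes may happen to cancel.

Mangold et al. (2025) express the first-order bias through the covariance of Hessians and gradients. Lemma 1(c) is the two-level version of their expansion. Our contribution is to treat its group-level term as a control and to determine what that control can achieve.

#### 2.3.2 Drift Correction

SCAFFOLD (Karimireddy et al., 2020) and its hierarchical extension MTGC (Fang et al., 2024) remove the bias by adding control variates to the local updates. Richardson–Romberg extrapolation (Mangold et al., 2025) removes its first-order term by combining two runs. Our exact groupings remove the whole bias within Eq. (1).

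## 3. Drift-Cancelling Group Federated Learning

Under the assumption below, the iterates of $\Phi_z$ converge to a unique point $w_z$. For long training, the loss objective of Lee et al. (2020) therefore becomes

$$
\min_z\;F(w_z).\tag{2}
$$

We call $z$ **exact** if $w_z=w^*$. An exact grouping solves Eq. (2).

- Every node has total weight $\sum_kp_k\pi^k_i=1/n$, so a grouping cannot reweight the objective.
- If $\tau_1=1$, there is no local drift and IID groups are exact. If $\tau_2=1$, the grouping has no effect. We thus take $\tau_1,\tau_2\ge2$ throughout.

## 4. Theoretical Analysis

Section 4.1 introduces the objects that control Eq. (2), Sections 4.2–4.4 state the results, and Section 4.5 interprets them. Table 1 collects the notation.

**Table 1.** Notation.

| Notation | Description |
|---|---|
| $g_i,\ H_i$ | $\nabla F_i(w^*)$ and $\nabla^2F_i(w^*)$; note that $\sum_ig_i=0$ |
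| $\zeta,\ \Lambda$ | $\max_i\lVert g_i\rVert$ and $\beta^2+2\nu\zeta$ |
| $\tau,\ \gamma$ | $\tau_1\tau_2$ and $\eta\tau$ |
| $\theta,\ \varrho$ | $(\tau_1-1)/\tau$ and $(1-\eta\mu)^\tau$ |
| $\Delta$ | Group-to-global divergence at $w^*$, i.e., $\sum_kp_k\lVert\nabla F^k(w^*)\rVert$ |
| $R_z(w)$ | Drift of one global interval, i.e., $\Phi_z(w)-w+\gamma\nabla F(w)$ |

### 4.1 Assumption and Definitions

We assume that ① $\mu I\preceq\nabla^2F_i\preceq\beta I$ with $0<\mu<\beta$; ② each $\nabla^2F_i$ is $\nu$-Lipschitz; and ③ $\eta\le1/\beta$ and $\zeta>0$. Gradients are exact, and all nodes participate.

**Definition 1 (Drift Vectors).** For $x\in\mathbf 1^\perp\subset\mathbb R^n$, let

$$
g_x=\frac1n\sum_ix_ig_i,\qquad H_x=\frac1n\sum_ix_iH_i,\qquad q(x)=H_xg_x .
$$

The *local drift vector* and the *group drift vector* are

$$
b=\frac1n\sum_iH_ig_i,\qquad c_z=\sum_kp_k\,q(n\pi^k-\mathbf 1).\tag{3}
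$$

**Definition 2 (Steerable and Blocked Instances).** For $u\in\mathbb R^d$, consider the quadratic form $q_u(x)=\langle u,q(x)\rangle$ on $\mathbf 1^\perp$. The instance is *steerable* if $q_u$ takes both signs for every $u\ne0$. It is *blocked by $u$* if $q_u$ is positive semidefinite and nonzero.

Testing whether an instance is blocked is a semidefinite feasibility problem. Every instance is either steerable or blocked, except possibly in the degenerate case where $q_u\equiv0$ for some $u\neq0$.

**Definition 3 (Tilts and Margin).** A *tilt* is a vector $x\in[-1,1]^n\cap\mathbf 1^\perp$. We identify it with the two-group grouping whose columns are $(\mathbf 1\pm x)/2$, for which $c_z=q(x)$. The *margin* of a finite set $\mathcal X$ of tilts is

$$\kappa=\min_{\|u\|=1}\max_{x\in\mathcal X}q_u(x).$$

For a probability vector $\lambda$ on $\mathcal X$, let $z(\lambda)$ be the grouping with columns $\lambda_x(\mathbf 1\pm x)/2$, $x\in\mathcal X$.

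We always have $\kappa\le\beta\zeta$. By compactness of the sphere, an instance is steerable if and only if some finite set of tilts has positive margin.

**Lemma 1.** Every grouping $z$ has the following properties.

(a) $\Phi_z$ is a $\varrho$-contraction, $\|R_z(w^*)\|\le\gamma^2\beta\zeta/2$, and

$$
\frac{\|R_z(w^*)\|}{\gamma\beta}\le\|w_z-w^*\|\le\frac{\|R_z(w^*)\|}{1-\varrho}.\tag{4}
$$

If $\gamma\mu\le1$, then $1-\varrho\ge\gamma\mu/2$.

(b) $R_z$ is $(\gamma^2\Lambda/2)$-Lipschitz on the ball $\|w-w^*\|\le\zeta/\beta$.

(c) For some $\varepsilon_z$ with $\|\varepsilon_z\|\le\gamma\zeta\Lambda/3$,

$$
R_z(w^*)=\frac{\gamma^2}2\Big[\Big(1-\frac1{\tau_2}\Big)c_z+\theta b+\varepsilon_z\Big].\tag{5}
$$

*Proof.* See Appendix A.2. ∎

### 4.2 Convergence under IID and Non-IID Grouping

Nearly IID groups cannot remove the term $\theta b$ in Eq. (5).

**Theorem 1 (Floor of IID Grouping).** Let $b\neq0$ and $\gamma\le\theta\|b\|/(2\zeta\Lambda)$. Every grouping with $\Delta\le\theta\|b\|/(4\beta)$ satisfies

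$$\|w_z-w^*\|\ge\frac{\eta(\tau_1-1)\|b\|}{4\beta}.$$

The next theorem decides whether another grouping can remove it.

**Theorem 2 (Exact Grouping).**

(a) Let the instance be steerable, and let $\mathcal X$ have margin $\kappa>0$. If

$$
\tau_2\ge\frac{8\|b\|}\kappa\qquad\text{and}\qquad\gamma\le\frac{\kappa}{3\zeta\Lambda},\tag{6}
$$

then there is an exact grouping with at most $2d+2$ groups. From any initial model, and for every multiple $T$ of $\tau$, it gives

$$\|w(T)-w^*\|\le(1-\eta\mu)^T\|w(0)-w^*\|.$$

(b) Let the instance be blocked by a unit vector $u$. Then $\langle u,b\rangle>0$. If $\gamma\le\theta\langle u,b\rangle/(\zeta\Lambda)$, then every grouping, with any number of groups, satisfies

$$\|w_z-w^*\|\ge\frac{\eta(\tau_1-1)\langle u,b\rangle}{3\beta}.$$

*Proof of Theorems 1 and 2.* See Appendix A.3. ∎

### 4.3 Number of Nodes Needed for Exactness

Steerability depends only on the data $(g_i,H_i)_{i\le n}$. Below, "almost every" and "open" refer to the space of such data with $\sum_ig_i=0$.

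**Theorem 3 (Generic Threshold).**

(a) If $n\ge d+2$, almost every instance is steerable. Moreover, for almost every instance there is $\kappa>0$ such that, under Eq. (6), **two** groups of equal mass form an exact grouping with $\Delta=O(\theta+\gamma)$. The implied constant depends only on the instance.

(b) If $n\le d+1$, a nonempty open set of instances is blocked.

*Proof.* See Appendix A.4. ∎

Models often have more parameters than there are nodes. However, $c_z$ is quadratic in the node weights of the groups, so it has about $n^2/2$ degrees of freedom. For random instances, half of them are usable.

In the *Gaussian model*, $g_i=\tilde g_i-\frac1n\sum_j\tilde g_j$ and $H_i=H_0+\sigma W_i$, where $H_0$ and $\sigma>0$ are deterministic. Here $\tilde g_i\sim N(0,I/d)$, each $W_i$ is a GOE matrix with off-diagonal variance $1$, and all are independent. For example, $H_0=I$ and $\sigma=1/(6\sqrt d)$ give $\frac12I\preceq H_i\preceq\frac32I$ with high probability in the following limit.

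**Theorem 4 (Gaussian Threshold).** Let $n\to\infty$ with $d/n^2\to\alpha\in(0,\infty)$. With probability tending to one, the Gaussian instance is steerable if $\alpha<1/4$ and blocked if $\alpha>1/4$.

*Proof.* See Appendix A.5. ∎

### 4.4 Convergence under Hard Grouping

For general losses, an exact grouping can be rounded at a small cost.

**Theorem 5 (Rounding).** Let $z$ be exact with $K$ groups, and let $\gamma\beta\le1$. Obtain a hard grouping $\hat z$ by letting each node $i$ independently choose one group, taking group $k$ with probability $z_{ik}$. Then

$$\mathbb E\|w_{\hat z}-w^*\|\le\frac{10\gamma\beta\zeta}{\mu}\sqrt{\frac Kn}.$$

*Proof.* See Appendix A.6. ∎

For least squares, the error can be made exponentially small, and the step size need not shrink with $\tau_2$. Let $F_i(w)=\frac12w^\top H_iw-a_i^\top w$. Suppose that the pairs $(H_i,a_i)$ are drawn independently from a law $\mathcal P$ with a density and with compact support in $\{\mu I\preceq H\preceq\beta I\}\times\mathbb R^d$. Let $H_{\mathcal P}=\mathbb EH_1$, and let $b_{\mathcal P}$ be the limit of $b$ as $n\to\infty$.

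**Theorem 6 (Two Halves).** There are $h_0,\tau_0>0$, depending only on $\mathcal P$, with the following property. Fix $\eta,\tau_1,\tau_2$ with $\eta\tau_1\le h_0$ and $\tau_2\ge\tau_0$, and let $n\to\infty$ through even integers. Then, for some $c>0$ and with probability tending to one, some hard split into two equal halves satisfies

$$\|w_z-w^*\|\le e^{-cn}.$$

In contrast, for a uniformly random split into equal halves, $w_z-w^*$ converges in probability to $\frac12\eta(\tau_1-1)H_{\mathcal P}^{-1}b_{\mathcal P}+O(\eta^2\tau_1^2)$.

*Proof.* See Appendix A.7. ∎

### 4.5 Consequences for the Main Problem

**Remark 1 (Nonzero Optimal Divergence).** Consider a generic instance with $n\ge d+2$, a large $\tau_2$, and a sufficiently small step size. By Theorems 1 and 3, the least divergence among the solutions of Eq. (2) is $\Theta(1/\tau_2)$. Reducing $\Delta$ further increases the loss.

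**Remark 2 (Below the Sandwich).** FedAvg with period $\tau_1$ has $\Delta=0$, so Theorem 1 applies to it. An exact grouping has a smaller limiting error with $\tau_2$ times fewer global aggregations. Thus the ordering of upper bounds in Wang et al. (2022a) does not extend to the actual errors of designed groupings.

**Remark 3 (Node Types).** Replicating all nodes equally preserves $b$, the margin, and the alternative in Definition 2. Hence $n$ counts distinct node types in Theorems 3 and 4, whereas it counts devices in Theorem 5. Under replication, the rounding error tends to zero and the IID floor stays fixed.

These results lead to the **drift-cancelling grouping** principle: on a steerable instance, the groups should be chosen so that their drift opposes the local drift. On a blocked instance, IID groups already minimize the leading drift in the blocked direction.

## 5. Optimization Algorithm: FedAvg-DC

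The grouping in Theorem 2 depends on the unknown $w^*$. **FedAvg-DC** (*Federated Averaging with Drift-Cancelling Grouping*) instead cancels the drift at the current model and regroups as that model improves.

### 5.1 Algorithm Description

The algorithm receives a finite set $\mathcal X$ of candidate tilts.

**Communication Cost**: Each tilt has a cost $C_x$. One choice is the membership-weighted hop count from the nodes to its two group servers. Then $\sum_x\lambda_xC_x$ is the expected hop count after rounding $z(\lambda)$.

**Drift Constraint**: Scaling a column of $z$ changes the mass of that group but not its trajectory. Hence $R_{z(\lambda)}=\sum_x\lambda_xR_x$, and the cheapest mixture with no drift at $w$ solves the linear program

$$
\min_{\lambda\ge0}\ \sum_x\lambda_xC_x\quad\text{subject to}\quad\sum_x\lambda_x=1,\quad\sum_x\lambda_xR_x(w)=0.\tag{7}
$$

**Algorithm 1: FedAvg-DC**

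1. Initialize $w$ and the probability vector $\lambda$ arbitrarily.
2. In each phase:
   1. Aggregate $\nabla F(w)$.
   2. For each $x\in\mathcal X$, run one trial global interval from $w$ and record $R_x(w)$.
   3. If Eq. (7) is feasible, replace $\lambda$ by a solution.
   4. Update $w$ by $\lceil1/(\gamma\mu)\rceil$ global intervals with grouping $z(\lambda)$.

**Theorem 7.** Suppose that $\mathcal X$ has margin $\kappa>0$, that $\tau_2\ge8\|b\|/\kappa$, and that $\gamma\le\mu\kappa/(8\beta\zeta\Lambda)$. Then every phase of Algorithm 1 multiplies $\|w-w^*\|$ by at most $0.7$.

*Proof.* See Appendix A.8. ∎

## 6. Evaluation on an Exact Example

We illustrate the effect with a hard grouping that can be checked by hand. The gradients were chosen to make the cancellation exact.

**Setting**: There are two nodes of each of the types A, B, and C. Their losses are $\frac12Hw^2+gw$, with $(H,g)=(1,20)$, $(2,-79)$, and $(3,59)$, so $w^*=0$. For $\eta=1/3$ and $\tau_1=\tau_2=2$,

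$$T_A(w)=\frac{4w-100}9,\qquad T_B(w)=\frac{w+316}9,\qquad T_C(w)=-\frac{177}9.$$

**Table 2.** Limits of two hard groupings.

| Grouping | Maps of one group interval | $\Delta$ | $w_z$ |
|---|---|---|---|
| {A,B,C}, {A,B,C} | $(5w+39)/27$ for both | $0$ | $39/22$ |
| {A,A,C}, {B,B,C} | $(8w-377)/27$ and $(2w+455)/27$ | $33$ | $0$ |

**Result**: Starting from $0$, the non-IID groups end a global interval at $-35\cdot377/729$ and $29\cdot455/729$. Both products equal $13195$, so this grouping is exact. The perfectly IID grouping is biased.

## 7. Conclusion

We showed that minimizing the group-to-global divergence need not minimize the loss of group federated learning. On steerable instances, the grouping alone removes the constant-step bias, and the required number of nodes has sharp generic and Gaussian thresholds.

These results concern limiting accuracy with strongly convex losses and exact gradients. We do not claim a better round complexity than control-variate methods. The margin may be small, which forces a large $\tau_2$ and a small step size. Algorithm 1 takes its candidate tilts as given, and Theorem 6 proves existence without giving an efficient search.

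## A. Proofs

### A.1 Proof Sketch

- **Step 1** (Drift Expansion): We expand one global interval around $w^*$, with a remainder that is uniform over all groupings.
- **Step 2** (Exact Cancellation): On a steerable instance, the true drifts of the tilts surround the origin. Convexity or Brouwer's theorem then gives a zero of the full drift, remainder included.
- **Step 3** (Thresholds): Steerability says that a linear family of quadratic forms avoids the semidefinite cone. We decide this for generic and Gaussian data.
- **Step 4** (Hard Groupings): We approximate an exact grouping by random rounding or by subset sums.

### A.2 Proof of Lemma 1

A gradient step is a $(1-\eta\mu)$-contraction, and averaging preserves this property. Hence $\Phi_z$ is a $\varrho$-contraction. If $\gamma\mu\le1$, then $1-\varrho\ge1-e^{-\gamma\mu}\ge\gamma\mu/2$.

Start a global interval at $w$. Let $w_i^k(t)$ be the copy of node $i$ in group $k$ after $t$ steps, including any group aggregation at step $t$. Let $J_i^k(t)$ be its Jacobian with respect to $w$, and put $G=\max_i\|\nabla F_i(w)\|$. A gradient step is nonexpansive and moves $w$ by at most $\eta G$. Induction therefore gives

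$$
\|w_i^k(t)-w\|\le\eta tG,\qquad\|J^k_i(t)\|\le1,\qquad\|J_i^k(t)-I\|\le\eta t\beta.\tag{8}
$$

Group aggregation preserves the weighted mean of the copies, so

$$
R_z(w)=-\eta\sum_{t=0}^{\tau-1}\sum_{i,k}p_k\pi_i^k\big[\nabla F_i(w_i^k(t))-\nabla F_i(w)\big].\tag{9}
$$

(a) At $w^*$, the bracket has norm at most $\beta\eta t\zeta$, which gives the bound on $\|R_z(w^*)\|$. The map $\Phi_z-\mathrm{id}$ vanishes at $w_z$ and equals $R_z(w^*)$ at $w^*$. It is $\gamma\beta$-Lipschitz by Eq. (8), and by contraction it multiplies distances by at least $1-\varrho$. This proves Eq. (4).

(b) On the stated ball, $G\le2\zeta$. The derivative of the bracket in Eq. (9) is

$$\nabla^2F_i(w_i^k(t))\,(J_i^k(t)-I)+\nabla^2F_i(w^k_i(t))-\nabla^2F_i(w).$$

Its norm is at most $\eta t\Lambda$, and summing over $t$ proves the claim.

(c) Take $w=w^*$. Write $g^k=\sum_i\pi_i^kg_i$, $H^k=\sum_i\pi_i^kH_i$, and $t=r\tau_1+s$ with $0\le s<\tau_1$. A gradient used at time $t'$ differs from its value at $w^*$ by at most $\beta\eta t'\zeta$. Thus

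$$\big\|w_i^k(t)-w^*+\eta(r\tau_1g^k+sg_i)\big\|\le\eta^2t^2\beta\zeta/2 .$$

By Taylor's theorem, the bracket in Eq. (9) equals $-\eta H_i(r\tau_1g^k+sg_i)$ up to an error of norm at most $\eta^2t^2(\beta^2\zeta+\nu\zeta^2)/2$. Summing gives

$$R_z(w^*)=\eta^2\tau_1^2\binom{\tau_2}2\sum_kp_kH^kg^k+\eta^2\tau_2\binom{\tau_1}2b$$

up to an error of norm at most $\gamma^3\zeta\Lambda/6$. Finally, $q(n\pi^k-\mathbf 1)=(H^k-\nabla^2F(w^*))g^k$ and $\sum_kp_kg^k=0$. Hence $\sum_kp_kH^kg^k=c_z$, which yields Eq. (5). ∎

### A.3 Proofs of Theorems 1 and 2

**Theorem 1.** Since $\|H^k-\nabla^2F(w^*)\|\le\beta$, we have $\|c_z\|\le\beta\Delta\le\theta\|b\|/4$. Also, $\|\varepsilon_z\|\le\theta\|b\|/6$. Eq. (5) gives $\|R_z(w^*)\|\ge\gamma^2\theta\|b\|/4$. Now apply Eq. (4) and $\gamma\theta=\eta(\tau_1-1)$. ∎

**Theorem 2(a).** Suppose that Eq. (6) holds, $x$ is a tilt, and $u$ is a unit vector with $q_u(x)\ge\kappa$. Since $\tau_2\ge2$ and $\theta\le1/\tau_2$, Eq. (5) gives

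$$
\langle u,R_x(w^*)\rangle\ge\frac{\gamma^2}2\Big(\frac\kappa2-\frac\kappa8-\frac\kappa9\Big)\ge\frac{\gamma^2\kappa}8.\tag{10}
$$

Every unit vector has such an $x\in\mathcal X$. Therefore no hyperplane separates $0$ from the convex hull of $\{R_x(w^*):x\in\mathcal X\}$. By Carathéodory's theorem, $\sum_x\lambda_xR_x(w^*)=0$ for a probability vector $\lambda$ with at most $d+1$ nonzero entries.

The grouping $z(\lambda)$ has at most $2d+2$ groups and satisfies $\Phi_{z(\lambda)}=\sum_x\lambda_x\Phi_x$. It thus fixes $w^*$, and contraction gives the rate. ∎

**Theorem 2(b).** We have $b=\frac1n\sum_iq(ne_i-\mathbf 1)$, and the vectors $ne_i-\mathbf 1$ span $\mathbf 1^\perp$. A nonzero positive semidefinite form cannot vanish on a spanning set, so $\langle u,b\rangle>0$.

By Eq. (3), $\langle u,c_z\rangle\ge0$ for every $z$. Eq. (5) then gives $\langle u,R_z(w^*)\rangle\ge\gamma^2\theta\langle u,b\rangle/3$, and Eq. (4) completes the proof. ∎

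### A.4 Proof of Theorem 3

(a) For almost every $(g_i)$, the map $x\mapsto g_x$ sends $\mathbf 1^\perp$ onto $\mathbb R^d$. Let $B$ be a linear right inverse. The kernel has dimension $n-1-d\ge1$, so it contains some $x_0$ with $\|x_0\|_\infty=1/2$.

For fixed $(g_i)$, the determinant of $S=H_{x_0}$ is a nonzero polynomial in $(H_i)$. By Fubini's theorem, we may therefore assume that $S$ is invertible. Put $x(v)=x_0+BS^{-1}v$ for $v\in\mathbb R^d$. Then

$$g_{x(v)}=S^{-1}v,\qquad q(x(v))=v+H_{BS^{-1}v}\,S^{-1}v .$$

The last term is quadratic in $v$. Choose $\kappa>0$ so small that, whenever $\|v\|\le2\kappa$, the vector $x(v)$ is a tilt and $\|q(x(v))-v\|\le\|v\|/2$. Then $q_u(x(2\kappa u))\ge\kappa$ for every unit $u$, which proves steerability.

By Eq. (10), the continuous map $v\mapsto R_{x(v)}(w^*)$ has positive inner product with $v$ on the sphere $\|v\|=2\kappa$. Brouwer's theorem gives a zero $v$ inside the ball, and the tilt $x(v)$ is exact. At this zero, Eq. (5) gives

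$$\|v\|\le2\|q(x(v))\|\le4\big(\theta\|b\|+\gamma\zeta\Lambda/3\big).$$

Hence $\Delta=\|S^{-1}v\|=O(\theta+\gamma)$.

(b) Choose affinely independent $g_i$ with sum zero and a unit vector $u$. For a small $\epsilon>0$, set

$$H_i=\tfrac{\mu+\beta}2I+\epsilon\big(g_iu^\top+ug_i^\top-\langle g_i,u\rangle uu^\top\big).$$

For $x\in\mathbf 1^\perp$ we get $H_xu=\epsilon g_x$. Thus $q_u(x)=\epsilon\|g_x\|^2$ is positive definite, and it remains so under small perturbations of the data. ∎

### A.5 Proof of Theorem 4

For a compact subset $U$ of a unit sphere, let $\omega(U)=\mathbb E\max_{u\in U}\langle\xi,u\rangle$, where $\xi$ is standard Gaussian. We use three known facts.

1. Let $\Gamma$ be a standard Gaussian matrix, and let $U,V$ be compact subsets of the unit spheres of its domain and codomain. Gordon's (1985) comparison inequality and Gaussian concentration give
$$\Pr\Big[\min_{u\in U}\max_{v\in V}\langle v,\Gamma u\rangle<\omega(V)-\omega(U)-t\Big]\le e^{-t^2/2}.$$
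2. The set $\mathcal Y$ of positive semidefinite $N\times N$ matrices with unit Frobenius norm has $\omega(\mathcal Y)=(\frac12+o(1))N$. Indeed, the semidefinite cone has statistical dimension $N(N+1)/4$, which is within $1$ of $\omega(\mathcal Y)^2$ (Amelunxen et al., 2014).
3. For $m\ge k$, the singular values of a standard Gaussian $m\times k$ matrix lie within $\sqrt k+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$.

**Reduction.** Put $N=n-1$ and use an orthonormal basis of $\mathbf 1^\perp$. Up to a positive factor, the matrix of $q_u$ is the symmetric part $M(u)$ of $[\langle V_ju,G_k\rangle]_{j,k\le N}$. Here the $V_j$ are GOE matrices, $G_k\sim N(0,I/d)$, and all are independent.

Write the polar decomposition $[G_1,\dots,G_N]=OP$. Since $N/d\to0$, Fact 3 gives $\|P-I\|=o(1)$ with high probability. Condition on the $G_k$ and rotate $\mathbb R^d$ so that $O$ consists of the first $N$ coordinate vectors. This preserves the law of the $V_j$. Now

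$$M(u)=\operatorname{sym}(Z(u)P),\qquad Z(u)_{jk}=(V_ju)_k\quad(j,k\le N).$$

For $u=(u_1,u_2)\in\mathbb R^N\times\mathbb R^{d-N}$, write $Z(u)=Z_1(u_1)+Z_2(u_2)$. The linear map $Z_2$ is standard Gaussian and independent of $Z_1$. Writing each GOE matrix as $(E+E^\top)/\sqrt2$ shows that $\sqrt2Z_1$ is a sum of two standard Gaussian maps, which need not be independent. By Fact 3, there is a constant $C$ such that, with high probability and uniformly over unit $u$,

$$
\|Z(u)\|_F\le CN,\qquad\|M(u)-\operatorname{sym}Z(u)\|_F=o(N).\tag{11}
$$

**Case $\alpha>1/4$.** Apply Fact 1 to the adjoint of $Z_2$. With high probability,

$$\min_{Y\in\mathcal Y}\ \max_{\|u_2\|=1}\langle Y,Z_2(u_2)\rangle\ge(\sqrt\alpha-\tfrac12-o(1))N.$$

By Eq. (11), no $Y\in\mathcal Y$ is orthogonal to the range of $M$. If that range missed the open cone of positive definite matrices, a separating hyperplane would provide such a $Y$. Hence some $M(u)$ is positive definite, and the instance is blocked.

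**Case $\alpha<1/4$.** Put $\delta=\frac12-\sqrt\alpha$. The entries of $Z_1$ are dependent, so we treat one direction of $u_1$ at a time.

Fix a unit vector $y\in\mathbb R^N$. The rows of $Z_1(y)$ are independent with law $N(0,I+yy^\top)$. Thus $Z_0=Z_1(y)(I+yy^\top)^{-1/2}$ is standard Gaussian, and

$$\|Z_1(y)-Z_0\|_F=(\sqrt2-1)\|Z_0y\|\le\delta N/4$$

with probability $1-e^{-\Omega(N^2)}$.

The map $(s,u_2)\mapsto sZ_0+Z_2(u_2)$ is standard Gaussian on $\mathbb R^{d-N+1}$. By Facts 1 and 2, with probability $1-e^{-\Omega(N^2)}$, the image of every unit vector has inner product at least $3\delta N/4$ with some $Y\in\mathcal Y$. On these two events,

$$f(u):=\max_{Y\in\mathcal Y}\langle Y,Z(u)\rangle\ge\delta N/2\qquad\text{for all unit }u=(sy,u_2).$$

Take a union bound over $y$ in a $\delta/(4C)$-net of the unit sphere of $\mathbb R^N$, which has $e^{O(N)}$ points. Since $f$ is $CN$-Lipschitz, $f(u)\ge\delta N/4$ for every unit $u$ with high probability. By Eq. (11), every $M(u)$ with $u\ne0$ has a positive eigenvalue. So does $M(-u)=-M(u)$, and the instance is steerable. ∎

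### A.6 Proof of Theorem 5

Put $h=\eta\tau_1$ and $U_i=T_i-\mathrm{id}$. As in Eq. (8), $U_i$ is $h\beta$-Lipschitz and $\|U_i(w^*)\|\le h\zeta$. Let $y_r^k$ and $\hat y_r^k$ be the group models of $z$ and $\hat z$ after $r$ group intervals from $w^*$. Groups that are empty in $\hat z$ contribute zero below. Since $\|y_r^k-w^*\|\le\gamma\zeta$ and $\gamma\beta\le1$, we have $\|U_i(y_r^k)\|\le2h\zeta$.

For fixed $r$ and $k$, the vectors $v_i=T_i(y_r^k)-y_{r+1}^k$ satisfy $\|v_i\|\le4h\zeta$ and $\sum_iz_{ik}v_i=0$. Nonexpansiveness of $T_i$ gives

$$\hat p_k\|\hat y^k_{r+1}-y^k_{r+1}\|\le\hat p_k\|\hat y_r^k-y_r^k\|+\Big\|\frac1n\sum_i(\hat z_{ik}-z_{ik})v_i\Big\|.$$

By independence, the last term has expectation at most $4h\zeta\sqrt{p_k/n}$. Hence, for all $r\le\tau_2$,

$$\mathbb E\sum_k\hat p_k\|\hat y_r^k-y_r^k\|\le4\gamma\zeta\sqrt{K/n}.$$

Since $z$ is exact and both groupings have unit row sums,

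$$R_{\hat z}(w^*)=\sum_{r<\tau_2}\frac1n\sum_{i,k}\Big\{\hat z_{ik}\big[U_i(\hat y_r^k)-U_i(y_r^k)\big]+(\hat z_{ik}-z_{ik})\big[U_i(y_r^k)-U_i(w^*)\big]\Big\}.$$

The first part has expected norm at most $4\gamma^2\beta\zeta\sqrt{K/n}$. For each $r$, the second part averages $n$ independent centered vectors with second moments at most $(h\beta\gamma\zeta)^2$. It therefore contributes at most $\gamma^2\beta\zeta/\sqrt n$ in total. Lemma 1(a) completes the proof. ∎

### A.7 Proof of Theorem 6

We need an auxiliary lemma on subset sums. It is a fixed-dimensional form of Lueker's (1998) theorem, and the proof follows his volume argument; see also da Cunha et al. (2022) and Becchetti et al. (2022).

**Lemma 2.** Let $\xi_1,\dots,\xi_\ell\in\mathbb R^D$ be i.i.d. with density at least $c_0>0$ on $[-2a,2a]^D$. Put $p=c_0(2a)^D$ and $\epsilon=e^{-p\ell/(8D)}$. With probability tending to one as $\ell\to\infty$, every point of $\mathcal Q=[-a,a]^D$ is within sup-distance $2\epsilon$ of a subset sum.

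*Proof.* Let $S_0=[-\epsilon,\epsilon]^D$ and $S_j=\mathcal Q\cap(S_{j-1}\cup(S_{j-1}+\xi_j))$. Every point of $S_j$ is within $\epsilon$ of a subset sum. The relative volumes $v_j=|S_j|/|\mathcal Q|$ satisfy $v_{j-1}\le v_j\le2v_{j-1}$.

Given the past, each point of $\mathcal Q\setminus S_{j-1}$ enters $S_j$ with probability at least $c_0|S_{j-1}|=pv_{j-1}$. The expected increment of $v_j$ is thus at least $pv_{j-1}(1-v_{j-1})$. For $\psi_j=1/v_j-1$, we have

$$\psi_{j-1}-\psi_j\ge\frac{v_j-v_{j-1}}{2v_{j-1}^2},\qquad\text{so}\qquad\mathbb E\psi_\ell\le(1-p/2)^\ell(a/\epsilon)^D.$$

If some point of $\mathcal Q$ is farther than $\epsilon$ from $S_\ell$, then $\psi_\ell\ge1-v_\ell\ge(\epsilon/2a)^D$. By Markov's inequality, this has probability at most $(2a^2)^De^{-p\ell/4}$. ∎

We now prove the theorem. Constants $C$ depend only on $\mathcal P$. Let $h=\eta\tau_1\le1/(2\beta)$, and define

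$$Q_i=\frac1{\tau_1}\sum_{t<\tau_1}(I-\eta H_i)^t,\qquad X_i=(Q_iH_i,\,Q_ia_i)\in\mathbb R^D,\qquad D=\frac{d(d+3)}2.$$

Then $T_i(w)=w-h(Q_iH_iw-Q_ia_i)$ and $\|Q_i-I\|\le h\beta/2$.

Let $(\bar H,\bar a)$ be the mean of the $X_i$, so that $\frac34\mu I\preceq\bar H\preceq\beta I$. We have $\|w^*\|\le C$, and

$$y_0:=\bar a-\bar Hw^*=-\frac1n\sum_i(Q_i-I)g_i\qquad\text{satisfies}\qquad\|y_0\|\le Ch.$$

A split into halves is a tilt $x\in\{\pm1\}^n$. The means of the $X_i$ over its halves are $(\bar H,\bar a)\pm m(x)$, where $m(x)=\frac1n\sum_ix_iX_i$. Thus $\Phi_x$ depends on $x$ only through $m(x)$.

**Step 1 (An Exact Target).** Consider $m^*=(sI,\ sw^*+y)$, where $0<s\le\mu/2$ and $y\in\mathbb R^d$. With this value of $m$, the two groups move from $w^*$ by $\phi_\pm(y_0\pm y)$ in one global interval, where

$$\phi_\pm=\phi(\bar H\pm sI),\qquad\phi(t)=h\sum_{r<\tau_2}(1-ht)^r.$$

The function $\phi$ is strictly decreasing on $(0,2\beta)$. The two displacements therefore cancel for

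$$y=(\phi_--\phi_+)^{-1}(\phi_-+\phi_+)\,y_0.$$

To bound $y$, put $f(\lambda)=\sum_{r<\tau_2}\lambda^r$ for $\lambda\in(0,1)$. We have $f=(1-\lambda)f'+\tau_2\lambda^{\tau_2-1}$ and $f'\ge\binom{\tau_2}2\lambda^{\tau_2-1}$. Hence $f\le(1-\lambda+\frac2{\tau_2-1})f'$. On $(0,2\beta)$, this gives

$$-(\log\phi)'\ge1/L,\qquad L=2\beta+\frac2{h(\tau_2-1)}.$$

Diagonalizing $\bar H$, we obtain

$$\|y\|\le\coth(s/L)\|y_0\|\le(1+L/s)\|y_0\|\le\frac Cs\Big(h+\frac1{\tau_2}\Big).$$

Given any $r_0>0$, we can thus ensure $\|m^*\|\le r_0$ by choosing first $s$ and then $h_0$ and $\tau_0$.

**Step 2 (Coarse Approximation).** Pair the nodes and put $\xi_j=X_{2j-1}-X_{2j}$. Sending the members of each pair to opposite halves realizes $m=\frac1n\sum_j\epsilon_j\xi_j$ for any signs $\epsilon_j$.

Let $\xi^0=(H_1,a_1)-(H_2,a_2)$. Since $\mathcal P$ has a density,

$$\sigma_0=\min_{\|u\|=1}\mathbb E|\langle u,\xi^0\rangle|>0.$$

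Take $r_0=\sigma_0/20$, and shrink $h_0$ so that $\|\xi_1-\xi^0\|\le\sigma_0/2$ always holds.

Call the first $\lfloor n/4\rfloor$ pairs *coarse* and the others *fine*. The convex set $\{\frac1n\sum_{\rm coarse}\epsilon_j\xi_j:|\epsilon_j|\le1\}$ has support function $\frac1n\sum_{\rm coarse}|\langle u,\xi_j\rangle|$. By the uniform law of large numbers, this converges on the unit sphere to a limit of at least $\sigma_0/8$. With high probability, the set therefore contains the ball of radius $2r_0$, and also $\|\frac1n\sum_{\rm fine}\xi_j\|\le r_0$.

Set all fine signs to $-1$. The equation $\sum_j\epsilon_j\xi_j=nm^*$ then has a solution with coarse coefficients in $[-1,1]$. A vertex of the solution polytope has at most $D$ coefficients different from $\pm1$. Rounding them leaves a residual $\rho=nm^*-\sum_j\epsilon_j\xi_j$ with $\|\rho\|\le C$.

**Step 3 (Fine Approximation).** The map $(H_i,a_i)\mapsto X_i$ is polynomial, and its Jacobian at the origin is the identity. The Jacobian is thus invertible almost everywhere, so $X_i$ has a density $\varphi$. The density of $\xi_j$ dominates the autocorrelation of $\min(\varphi,1)\in L^2$, which is continuous and positive at $0$. Hence Lemma 2 applies for some $a,c_0>0$.

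Flipping the sign of a fine pair adds $2\xi_j$. Divide the fine pairs into $B$ nearly equal blocks, where the constant $B$ is large enough that $\rho/(2B)\in[-a,a]^D$. Approximate $\rho/(2B)$ by a subset sum in each block. Lemma 2 holds for all targets simultaneously, so $\rho$ may depend on the fine pairs. We obtain a split with $\|m(x)-m^*\|\le e^{-\Omega(n)}$.

Finally, $R_x(w^*)$ is a fixed polynomial in the bounded quantities $(m,\bar H,\bar a,w^*)$, and it vanishes at $m=m^*$. Eq. (4) proves the first assertion.

**Random Split.** Both half-means converge in probability to $\mathbb EX_1$, and $w_z$ is continuous in them. With $g=H_1H_{\mathcal P}^{-1}\mathbb Ea_1-a_1$, it follows that

$$w_z-w^*\to-(\mathbb E[Q_1H_1])^{-1}\,\mathbb E[Q_1g].$$

Substituting $\mathbb Eg=0$, $\mathbb E[H_1g]=b_{\mathcal P}$, and $Q_1=I-\frac12\eta(\tau_1-1)H_1+O(h^2)$ proves the second assertion. ∎

### A.8 Proof of Theorem 7

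The hypotheses imply Eq. (6). Since $\kappa\le\beta\zeta$, they also imply $\gamma\le\mu/(8\Lambda)$, and hence $\gamma\mu\le1$. Put $r_0=\kappa/(4\Lambda)\le\zeta/\beta$. By Lemma 1(a), every grouping satisfies

$$\|w_z-w^*\|\le\frac{\|R_z(w^*)\|}{1-\varrho}\le\frac{\gamma\beta\zeta}\mu\le\frac{r_0}2.$$

Consider a phase that starts at $w$ with error $E=\|w-w^*\|$, uses the grouping $z$, and ends with error $E^+$. It runs $\ell=\lceil1/(\gamma\mu)\rceil$ intervals, so $\varrho^\ell\le1/e$.

Suppose first that $E>r_0$. Iterating $\|\Phi_z(y)-w^*\|\le\varrho\|y-w^*\|+\|R_z(w^*)\|$ gives

$$E^+\le\varrho^\ell E+(1-\varrho^\ell)\frac{r_0}2\le\frac{1+1/e}2E\le0.7E.$$

Suppose now that $E\le r_0$. Lemma 1(b) gives $\|R_x(w)-R_x(w^*)\|\le\gamma^2\kappa/8$ for every tilt. By Eq. (10), each unit $u$ has some $x\in\mathcal X$ with $\langle u,R_x(w)\rangle\ge0$. Hence Eq. (7) is feasible, and $R_z(w)=0$.

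At the fixed point, $\gamma\nabla F(w_z)=R_z(w_z)$. Strong convexity and Lemma 1(b) give

$$\|w_z-w^*\|\le\frac{\gamma\Lambda}{2\mu}\|w_z-w\|\le\frac1{16}\big(\|w_z-w^*\|+E\big).$$

Thus $\|w_z-w^*\|\le E/15$, and $E^+\le\frac{16}{15e}E+\frac1{15}E\le0.7E$. ∎
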